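\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Plans for a two-sided uncertain quadratic constraint]{On the number of plans needed for a two-sided quadratic constraint under interval uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the family of nonconvex quadratic problems
\begin{equation*}
\begin{split}
\min &~ \tfrac12 x^\top Ax+a^\top x\\
\text{s.t.}&~ \alpha\le g_0(x)+u_1h_1(x)+\dots+u_kh_k(x)\le\beta,
\end{split}
\end{equation*}
indexed by $u\in[-1,1]^k$, and a cost level that can be beaten for each $u$. How many points below that level must be prepared so that, whatever $u$ is, one of them meets the constraint up to $\eps$? We prove that $O(\rho^2/\eps^2)$ points suffice, where $\rho$ measures the effect of the uncertainty on the constraint. The bound depends neither on the number of variables nor on $k$, it needs no convexity, and its order is optimal. For general convex uncertainty sets the optimal order is $\sqrt{k}\,\rho/\eps$.
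\end{abstract}

\maketitle

\section{Introduction and basic notation}\label{sec1}

Let $U\subseteq\R^k$ be a compact convex set of scenarios with $0\in U$, and put
$$
f(x)\doteq\tfrac12x^\top Ax+a^\top x+\gamma,\quad g_0(x)\doteq\tfrac12x^\top Bx+b^\top x,\quad g_u\doteq g_0+\sum_{i=1}^ku_ih_i,
$$
where $A,B$ are real symmetric matrices of order $n$ and the $h_i$ are quadratic functions. Interval uncertainty is the case $U=[-1,1]^k$. For real numbers $\alpha\le\beta$, the associated robust problem is
\begin{equation}\label{prob}
\min\{f(x):~\alpha\le g_u(x)\le\beta,~\forall~u\in U\}.
\end{equation}
Flores-Baz\'an, Garc\'{\i}a and P\'erez \cite{FGP} study \eqref{prob} on a rectangle, with one parameter in the matrix and one in the linear term; see also \cite{FP}, and \cite{JL} for a one-sided constraint. Their alternative theorem says that either a single point of
$$
S\doteq\{x\in\R^n:~f(x)<0\}
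$$
is strictly feasible in all scenarios, or there is a Lagrangian certificate. It assumes that a certain set $\Omega_W\subseteq\R^5$ is convex.

We ask what such an alternative becomes when no convexity is assumed. The single point must then be replaced by several, and the question is how many. Given $\eps>0$, we say that $x$ \emph{serves} $u$ if
$$
\alpha-\eps<g_u(x)<\beta+\eps .
$$
An \emph{$\eps$-list} is a finite subset of $S$ that contains, for every $u\in U$, a point serving $u$. The two bounds are the source of the difficulty. For one inequality it is enough to control an average of $g_u$ over the list. With two, the list may have points on both sides of the band and none inside it. Geometrically, each point serves a plank of scenarios, and these planks have to cover $U$.

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $S\ne\emptyset$, and either $A\succeq0$ or $B\neq0$.
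\item[(A2)] The number $\rho>0$ is such that
$$
|g_u(x)-g_0(x)|\le\rho+\tfrac12\dist\big(g_0(x),[\alpha,\beta]\big),\quad\forall~x\in S,~\forall~u\in U.
$$
\end{itemize}
The second part of (A1) only excludes an affine nominal constraint with a nonconvex objective, where even the S-lemma with interval bounds has an exception \cite{WX}. If $S$ is bounded, then $\rho$ may be taken as the largest change in the constraint value that the uncertainty causes on $S$. A finite $\rho$ also exists, for any $f$, if $B\succ0$ and the Hessians of $g_u-g_0$ lie strictly between $-B/2$ and $B/2$.

Our main result (Theorem \ref{main}) states that, under interval uncertainty, either one scenario carries a Lagrangian certificate, or there are $\eps$-lists of at most
$$
C\rho^2/\eps^2
$$
points, with $C$ an absolute constant. Equality constraints are included. For an arbitrary $U$ we obtain $C\sqrt k\,\rho/\eps$ points (Theorem \ref{conv}). Theorem \ref{sharp} shows that both orders are optimal. Thus the independence of $k$ is false for general convex sets. It is also false for quartic $f$ (Example \ref{quartic}).

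Preparing finitely many plans is known as finite adaptability, or $K$-adaptability \cite{BC,HKW}. Its convergence as the number of plans grows is treated in \cite{KMM}; in our setting a grid on the box gives $(C\rho/\eps)^k$ plans. The closest counts that we know are those of Kurtz \cite{Ku}, for finite sets of decisions. He shows that $k+1$ plans suffice if only the objective is uncertain, and that $K\le k+1$ plans then leave a gap of order $\ln((k+1)/K)$. For uncertain constraints his bound is $k+1$ times a number of regions, which can be exponential in $k$. Mixtures of $O(\eps^{-2}\log m)$ points for $m$ scenarios are given in \cite{CLSS}, and there is an analogous approximate rank reduction \cite{SYZ}. These two results control averages only, and for the vertices of a box $\log m$ is of order $k$. We know of no earlier bound independent of $k$ for the two-sided problem.

Section \ref{sec2} contains three lemmas, Section \ref{sec3} the upper and lower bounds, and Section \ref{sec4} returns to the setting of \cite{FGP,JL} and to our hypotheses. By $\mathcal S^n$ and $\mathcal S^n_+$ we denote the symmetric and the positive semidefinite matrices, with $\langle X,Y\rangle=\tr XY$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|$. The letters $c,C$ stand for positive absolute constants, which we have not tried to optimize. We write $\hat x=(x,1)$ and define $H\in\mathcal S^{n+1}$ by $f(x)=\hat x^\top H\hat x$.

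\section{Preliminary results: tori, rays and forests}\label{sec2}

Let $\T=\R/2\pi\mathbb Z$. By a \emph{torus} in a vector space we mean a map
$$
y(\theta)=v_0+\sum_{j=1}^p(v_j\cos\theta_j+v_j'\sin\theta_j),\qquad\theta\in\T^p,~p\ge0.
$$
It need not be injective, and constant maps are allowed. Expectations and norms $\|\cdot\|_q$ on $\T^p$ refer to the uniform probability measure.

Sturm and Zhang \cite{SZ} decompose a positive semidefinite matrix into points that respect one quadratic inequality, and Nemirovski, Roos and Terlaky \cite{NRT} do so by means of random signs. We need a version with a bounded number of connected pieces.

\begin{lemma}\label{tori}
Let $X\in\mathcal S^{n+1}_+$ satisfy $X_{n+1,n+1}=1$ and $\langle H,X\rangle<0$. Then $X$ is a limit of convex combinations of at most $32$ matrices of the form $\E\,\hat x(\theta)\hat x(\theta)^\top$, where $x(\cdot)$ is a torus with values in $S$.
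\end{lemma}

\begin{proof}
Choose a small $\delta>0$ such that $G\doteq H+\delta I$ satisfies $\langle G,X\rangle<0$ and is nondegenerate on the range of $X$. Write $X=VV^\top$, with $V$ of full column rank and $V^\top GV$ diagonal. Grouping the columns by sign gives $V=(V_+,V_-)$ with
$$
V_+^\top GV_+\succ0,\qquad V_-^\top GV_-\prec0,\qquad V_+^\top GV_-=0 .
$$
The block $V_-$ is not empty. Call a torus $y$ in $\R^{n+1}$ \emph{level} if both $y^\top Gy$ and the last coordinate of $y$ are independent of $\theta$.

Let $T$ be a nonempty block $V_\pm$. We claim that $TT^\top$ is a sum of at most four matrices $\E\,yy^\top$, with $y$ a nonzero level torus in the range of $T$. Multiplying $T$ on the right by an orthogonal matrix, we may assume that $T=(z,T')$, where $z$ is one column and the last row of $T'$ is zero. Doing the same to $T'$, we may assume that its columns are $\sqrt{\lambda_j}\,e_j$, where $\lambda_1\ge\dots\ge\lambda_m>0$ and $e_i^\top Ge_j=\pm\delta_{ij}$ with one common sign. Put
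$$
a_j\doteq\lambda_{j+1}-\lambda_{j+2}+\lambda_{j+3}-\cdots\ge0,\qquad 0\le j\le m,
$$
so that $a_m=0$ and $a_{j-1}+a_j=\lambda_j$. Take the constant tori $z$ and $\sqrt{a_0}\,e_1$, and the two tori
$$
\sum_j\sqrt{2a_j}\,(e_j\cos\theta_j+e_{j+1}\sin\theta_j),
$$
where $j$ runs over the odd, respectively the even, integers in $[1,m-1]$. (If $m=0$, take only $z$.) All of them are level, since no $e_j$ occurs twice in one sum. Their matrices $\E\,yy^\top$ add up to $zz^\top+\sum_j(a_{j-1}+a_j)e_je_j^\top=TT^\top$. Discarding the zero tori proves the claim.

Let $y_r$ and $y'_s$ be the tori obtained from $V_+$ and $V_-$, and put $\tau_\pm=\tr V_\pm^\top GV_\pm$. Then $y_r^\top Gy_r=p_r\tau_+$ and $(y'_s)^\top Gy'_s=q_s\tau_-$, where $p_r,q_s>0$ and $\sum p_r=\sum q_s=1$. Using separate angles in the two summands, form the tori
$$
y=\sqrt{q_s/2}\;y_r\pm\sqrt{p_r/2}\;y'_s .
$$
There are at most $32$ of them. They are level, they satisfy
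$$
y^\top Hy\le y^\top Gy=\tfrac12p_rq_s\langle G,X\rangle<0,
$$
and their matrices $\E\,yy^\top$ add up to $X$, because the mixed terms cancel. If $V_+$ is empty, use the $y'_s$ themselves.

If the last coordinate $t$ of one of these tori is zero, replace it by a small positive constant. By compactness $y^\top Hy<0$ persists. Now each torus equals $t\hat x(\theta)$, with $x(\cdot)$ a torus in $S$. As the perturbation tends to zero, $\sum t^2\,\E\,\hat x\hat x^\top\to X$ and $\sum t^2\to1$. Dividing by $\sum t^2$ finishes the proof.
\end{proof}

For the rest of this section fix $\eps\in(0,\rho]$, and set
$$
N\doteq\rho/\eps\ge1,\qquad\phi_u\doteq(g_u-\alpha)/\eps .
$$
A point at which $|\phi_u|<1$ serves $u$. By (A2), on $S$ we have
\begin{equation}\label{rel}
|\phi_u-\phi_0|\le N+\tfrac12|\phi_0|,\quad\text{and hence}\quad|\phi_0|\le2|\phi_u|+2N .
\end{equation}

\begin{lemma}\label{rays}
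For every finite $R\subseteq S$ there is $L\subseteq S$, with $|L|\le34N|R|$, having the following property. If $u\in U$ and $\phi_u$ takes on $R$ both a nonnegative and a nonpositive value, then $|\phi_u|<1$ at some point of $L$.
\end{lemma}

\begin{proof}
If $A\succeq0$, join one point of $R$ to every point of $R$ by a segment; these segments lie in $S$. Otherwise $B\ne0$, and we can choose $d$ with $d^\top Ad<0$ and $d^\top Bd\ne0$. From each $x\in R$ draw a ray with direction $\pm d$, the sign being such that $\pm\nabla f(x)^\top d\le0$. These rays lie in $S$. Along all of them $\phi_0$ tends to the infinity having the sign of $d^\top Bd$, and by \eqref{rel} so does $\phi_u$.

In both cases a function $\phi_u$ as in the statement vanishes somewhere on one of the $|R|$ segments or rays, and $|\phi_0|\le2N$ at that zero. On each segment or ray, the set $\{|\phi_0|\le2N\}$ consists of at most two compact intervals, on which $|\phi_u|\le4N$. Parametrize such an interval affinely by $[0,1]$. Markov's inequality for quadratic polynomials gives $|\phi_u'|\le32N$. Cut each interval into $\lfloor17N\rfloor>16N$ equal parts, and let $L$ be the set of their midpoints. At the midpoint nearest to the zero we have $|\phi_u|<1$.
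\end{proof}

We shall use two known inequalities. By Weissler's theorem \cite{We}, the multiplier $e^{i\kappa\theta}\mapsto3^{-|\kappa|/2}e^{i\kappa\theta}$ is a contraction from $L_2(\T)$ to $L_4(\T)$, and this property passes to products. If $P$ is a quadratic function composed with a torus, then its frequencies $\kappa\in\mathbb Z^p$ satisfy $\sum_j|\kappa_j|\le2$. Therefore $\|P\|_4\le3\|P\|_2$, and H\"older's inequality yields
\begin{equation}\label{hyper}
\|P\|_2\le9\|P\|_1 .
\end{equation}
Next, let $Z_0,\dots,Z_k$ be square integrable functions on a probability space, and put $Z(u,\cdot)=Z_0+\sum_iu_iZ_i$. Let $\omega_1,\dots,\omega_m$ be independent samples, and let $\psi:\R\to\R$ be $1$-Lipschitz with $\psi(0)=0$. Then
\begin{equation}\label{ull}
\E\sup_{u\in[-1,1]^k}\Big|\frac1m\sum_{l=1}^m\psi(Z(u,\omega_l))-\E\,\psi(Z(u,\cdot))\Big|\le\frac4{\sqrt m}\sum_{i=0}^k\|Z_i\|_2 .
\end{equation}
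Indeed, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} bound the left side by $\frac4m\E\sup_u|\sum_l\sigma_lZ(u,\omega_l)|$, with independent random signs $\sigma_l$. This is at most $\frac4m\sum_i\E|\sum_l\sigma_lZ_i(\omega_l)|$, and the Cauchy--Schwarz inequality gives \eqref{ull}.

The next lemma is the core of the paper. As in chaining arguments, all scales are treated together. A few finely subdivided arcs serve the scenarios for which $\phi_u$ is large on the torus, and many coarsely subdivided arcs serve those for which it is small.

\begin{lemma}\label{forest}
Let $U=[-1,1]^k$ and let $x(\cdot)$ be a torus in $S$. There are sets $R,L\subseteq S$, with $|R|\le CN$ and $|L|\le CN^2$, such that for every $u\in U$ satisfying
\begin{equation}\label{mean}
\E\,\phi_u(x(\theta))>-\tfrac12,
\end{equation}
either $\phi_u\ge0$ at a point of $R$, or $|\phi_u|<1$ at a point of $L$.
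\end{lemma}

\begin{proof}
\textbf{Step 1: The size of the coefficients.} If $\phi_0\ge2N$ at a point of the torus, then \eqref{rel} gives $\phi_u\ge0$ there for all $u$, and that point alone can be taken as $R$. So assume that $\phi_0<2N$ on the torus. Then $\phi_u\le4N$ on it for every $u$. We may also assume that some $u$ satisfies \eqref{mean}. For this $u$ we get $\E|\phi_u\circ x|\le8N+\frac12$, whence $\E|\phi_0\circ x|\le19N$ by \eqref{rel}. For all $u$, write
$$
Y_u\doteq1+\phi_u\circ x=Y_0+\sum_{i=1}^ku_iP_i,\qquad P_i\doteq(h_i\circ x)/\eps .
$$
Since $U$ is the box, \eqref{rel} says that $\sum_i|P_i|\le N+\frac12|\phi_0\circ x|$ pointwise. Thus $\|Y_0\|_1+\sum_i\|P_i\|_1\le31N$. Applying \eqref{hyper} to each term gives
\begin{equation}\label{size}
\|Y_0\|_2+\sum_{i=1}^k\|P_i\|_2\le2^J,
\end{equation}
where $J$ is the least integer with $2^J\ge300N$. Put $s_j\doteq2^{J-j}$ for $0\le j\le J$.

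\medskip\noindent
\textbf{Step 2: A random forest.} Let $M=10^{11}$. Take $m_0=\lceil M(4/3)^J\rceil$ complete ternary trees with levels $0,\dots,J$. The number $m_j=3^jm_0$ of vertices on level $j$ satisfies
\begin{equation}\label{mj}
M4^J3^{j-J}\le m_j\le2M4^J3^{j-J}.
\end{equation}
Assign independent uniform points of $\T^p$ to all the vertices. If a vertex carries $\theta$ and its child carries $\theta+\eta$, with $\eta\in[-\pi,\pi)^p$, we identify the edge between them with the path $\tau\mapsto\theta+\tau\eta$, $0\le\tau\le1$. Here $\theta$ and $\eta$ are independent and uniform. The Lipschitz constant of a trigonometric polynomial $P$ along this path is at most
$$
\Lambda(P)\doteq|\partial_\eta P(\theta)|+\int_0^1|\partial_\eta^2P(\theta+\tau\eta)|\,d\tau .
$$
Let $P$ be one of the $Y_u$ or $P_i$. Its frequencies satisfy $|\kappa^\top\eta|\le2\pi$. By Parseval's identity, for each $\eta$ and $\tau$, the two derivatives above have $L_2$ norms in $\theta$ at most $2\pi\|P\|_2$ and $4\pi^2\|P\|_2$. As $2\pi+4\pi^2<46$, we get
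\begin{equation}\label{lip}
\E\Lambda(Y_u)\le46\|Y_u\|_2 .
\end{equation}

Set $\psi_j(y)\doteq\min\{\max\{y,0\},9s_j\}$. Let $D_j$ be the supremum over $u\in U$ of the distance between $\E\psi_j(Y_u)$ and the average of $\psi_j(Y_u)$ over the vertices of level $j$. For $j<J$, let $D_j'$ be the supremum of the distance between $\E\Lambda(Y_u)$ and the average of $\Lambda(Y_u)$ over the edges from level $j$ to level $j+1$. Put $D'_J=0$. By \eqref{ull} and \eqref{size},
$$
\E D_j\le4\cdot2^J/\sqrt{m_j},\qquad\E D'_j\le46\cdot4\cdot2^J/\sqrt{m_j}.
$$
For the second estimate, split the edges into three groups, according as they lead to a first, second or third child. Each group consists of $m_j$ independent edges. In each group apply \eqref{ull}, with $\psi=|\cdot|$, to the first derivative and, for each fixed $\tau$, to the second one, and integrate over $\tau$.

By \eqref{mj}, $2^J/(s_j\sqrt{m_j})\le M^{-1/2}(\sqrt3/2)^{J-j}$. Consequently
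$$
\E\sum_{j=0}^J\frac{D_j+D'_j}{s_j}\le\frac{188\cdot8}{\sqrt M}<\frac1{144}.
$$
We can therefore fix a realization of the forest for which
\begin{equation}\label{good}
D_j\le s_j/144\quad\text{and}\quad D_j'\le s_j/144,\qquad0\le j\le J.
\end{equation}

\medskip\noindent
\textbf{Step 3: The sets $R$ and $L$.} Divide every edge from level $j$ to level $j+1$ into $\ell_j\doteq\lceil M(5/2)^{J-j}\rceil$ equal parts. Let $L$ be the image under $x(\cdot)$ of all the division points, endpoints included. Let $R\subseteq L$ be the image of the roots. Since $2^J<600N$, we have $|R|\le m_0\le CN$ and
$$
|L|\le\sum_{j<J}3m_j(\ell_j+1)\le18M^24^J\sum_{j<J}(5/6)^{J-j}\le CN^2 .
$$

\medskip\noindent
\textbf{Step 4: Conclusion.} Suppose that $u$ satisfies \eqref{mean}, that $\phi_u<0$ on $R$, and that $|\phi_u|\ge1$ on $L$. Then $Y_u\le0$ at the roots, and $Y_u\notin(0,2)$ at every division point.

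Put $s=\|Y_u\|_2$. By \eqref{mean} and \eqref{size}, $\frac12<\E Y_u\le s\le2^J$. So there is $j\in\{0,\dots,J\}$ with $s_j/2<s\le s_j$. As $\E Y_u>0$, inequality \eqref{hyper} gives $\E\max\{Y_u,0\}\ge\frac12\|Y_u\|_1\ge s/18$. Moreover $\max\{y-9s_j,0\}\le y^2/(36s_j)$ for all real $y$. Hence
$$
\E\psi_j(Y_u)\ge\frac s{18}-\frac{s^2}{36s_j}\ge\frac s{36}>\frac{s_j}{72}.
$$
By \eqref{good}, the average of $\psi_j(Y_u)$ over level $j$ is at least $s_j/144$. Since $\psi_j\le9s_j$, the proportion of vertices of level $j$ at which $Y_u>0$ is at least $1/1296$.

On the path from a root to such a vertex, $Y_u$ jumps by at least $2$ between two consecutive division points. If this happens on an edge from level $i$ to level $i+1$, where $i<j$, then $\Lambda(Y_u)\ge2\ell_i$ on that edge. By \eqref{lip} and \eqref{good}, the average of $\Lambda(Y_u)$ over all edges between these two levels is at most $47s_i$. The proportion of them that contain a jump is therefore at most
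$$
\frac{47s_i}{2\ell_i}\le\frac{24}M\Big(\frac45\Big)^{J-i}.
$$
Every edge between these two levels leads to the same number of vertices of level $j$. Summing over $i<j$, we find that $Y_u>0$ on a proportion at most $96/M<1/1296$ of level $j$. This is a contradiction.
\end{proof}

\section{The main results}\label{sec3}

\begin{theorem}[A robust alternative without convexity]\label{main}
Let $U=[-1,1]^k$, and assume {\rm(A1)} and {\rm(A2)}. Exactly one of the following statements is true, where $C$ is an absolute constant.
\begin{itemize}
\item[$(a)$] For every $\eps\in(0,\rho]$ there is an $\eps$-list of at most $C\rho^2/\eps^2$ points.
\item[$(b)$] There are $u\in U$ and $\lambda\ge0$ such that
$$
\inf_{\R^n}\,(\lambda f+g_u-\beta)>0\qquad\text{or}\qquad\inf_{\R^n}\,(\lambda f+\alpha-g_u)>0 .
$$
\end{itemize}
\end{theorem}

\begin{proof}
If $(b)$ holds, then $g_u(S)$ is at a positive distance from $[\alpha,\beta]$, so $(a)$ fails. Suppose now that $(b)$ fails, and fix $\eps\in(0,\rho]$.

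\medskip\noindent
\textbf{Step 1: One moment matrix for all scenarios.} The closure of $S$ is $\{f\le0\}$, because $S\neq\emptyset$ and a local minimizer of a quadratic function is global. By the S-lemma \cite{PT}, every quadratic function $q$ that is nonnegative on $S$ thus satisfies $q+\lambda f\ge0$ on $\R^n$ for some $\lambda\ge0$. Since $(b)$ fails, it follows that
\begin{equation}\label{reach}
\sup_Sg_u\ge\alpha\quad\text{and}\quad\inf_Sg_u\le\beta,\qquad\forall~u\in U.
\end{equation}
Hence the open sets $\{u:\phi_u(x)>-\frac12\}$, $x\in S$, cover $U$. Take a finite subcover, given by points $x_l$. As $\phi_u$ is affine in $u$, the minimax theorem provides convex weights $w_l$ with $\min_{u\in U}\sum_lw_l\phi_u(x_l)>-\frac12$. Write $\phi_u(x)=\hat x^\top W_u\hat x$ and $X=\sum_lw_l\hat x_l\hat x_l^\top$. Then
\begin{equation}\label{sdp}
X\succeq0,\quad X_{n+1,n+1}=1,\quad\langle H,X\rangle<0,\quad\min_{u\in U}\langle W_u,X\rangle>-\tfrac12 .
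\end{equation}

\medskip\noindent
\textbf{Step 2: Each bound separately.} The last inequality in \eqref{sdp} is stable under small changes of $X$. So Lemma \ref{tori} gives at most $32$ tori in $S$ such that each $u$ satisfies \eqref{mean} on at least one of them. Apply Lemma \ref{forest} to each torus, and let $R_1$ and $L_1$ be the unions of the resulting sets. For every $u$, either a point of $L_1$ serves $u$, or $g_u\ge\alpha$ at a point of $R_1$.

The assumptions and \eqref{reach} are unchanged if $(g_u,\alpha,\beta)$ is replaced by $(-g_u,-\beta,-\alpha)$. This gives sets $R_2$ and $L_2$ such that, for every $u$, either a point of $L_2$ serves $u$, or $g_u\le\beta$ at a point of $R_2$.

\medskip\noindent
\textbf{Step 3: Joining the two bounds.} Let $L_3$ be the set given by Lemma \ref{rays} for $R=R_1\cup R_2$. Suppose that no point of $R\cup L_1\cup L_2$ serves $u$. Then $\phi_u\ge0$ at a point of $R_1$. Also $g_u\le\beta$ at a point of $R_2$, and since this point does not serve $u$, we have $\phi_u<0$ there. Hence a point of $L_3$ serves $u$. So $R\cup L_1\cup L_2\cup L_3$ is an $\eps$-list. It has at most $CN^2$ points, because $|R|\le CN$ and $|L_3|\le34N|R|$.
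\end{proof}

We call the data \emph{solvable} if for every $u\in U$ there is $x\in S$ with $\alpha\le g_u(x)\le\beta$. This holds as soon as $-\gamma$ exceeds
$$
\sup_{u\in U}\,\inf\{\tfrac12x^\top Ax+a^\top x:~\alpha\le g_u(x)\le\beta\},
$$
the worst-case cost of a decision taken with full knowledge of $u$. Problem \eqref{prob} itself may well be infeasible for solvable data.

\begin{corollary}[Lists at the cost of full information]\label{cor}
Let $U=[-1,1]^k$ and $\eps\in(0,\rho]$, and assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[$(a)$] Solvable data have an $\eps$-list of at most $C\rho^2/\eps^2$ points.
\item[$(b)$] Suppose that for every $u$ some $x\in S$ satisfies $\alpha+\eps\le g_u(x)\le\beta-\eps$. Then there are at most $C\rho^2/\eps^2$ points of $S$ such that, for every $u$, one of them satisfies $\alpha<g_u(x)<\beta$.
\end{itemize}
\end{corollary}

\begin{proof}
Solvability excludes statement $(b)$ of Theorem \ref{main}, which gives the first assertion. For the second, apply the first to the band $[\alpha+\eps,\beta-\eps]$. Assumption (A2) holds for this band with the same $\rho$.
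\end{proof}

\begin{theorem}[General convex uncertainty]\label{conv}
Let $U\subseteq\R^k$ be compact and convex with $0\in U$, and assume {\rm(A1)} and {\rm(A2)}. Then Theorem \ref{main} holds with $210\sqrt k\,\rho/\eps$ in place of $C\rho^2/\eps^2$.
\end{theorem}

\begin{proof}
The incompatibility of $(a)$ and $(b)$, and Step 1 above, did not use the shape of $U$. So suppose that $(b)$ fails, and take $X$ as in \eqref{sdp}. By the theorem of Barvinok and Pataki \cite{Ba,Pa}, if $m$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le m$. We prescribe the $k+3$ values given by $X_{n+1,n+1}$, by $\langle H,X\rangle$ and by the coefficients of the affine function $u\mapsto\langle W_u,X\rangle$. Thus we may assume that $X$ has rank $r\le\sqrt{2k+6}\le3\sqrt k$.

Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence, as in \cite{SZ}, we can write $X=\sum_{l=1}^ry_ly_l^\top$ with $y_l^\top Hy_l=\langle H,X\rangle/r<0$. After a small perturbation, $y_l=t_l\hat x_l$ with $x_l\in S$, and
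$$
\sum_{l=1}^rt_l^2\big(\phi_u(x_l)+\tfrac12\big)>0,\qquad\forall~u\in U.
$$
So for every $u$, some $x_l$ either serves $u$ or satisfies $g_u(x_l)\ge\alpha$. We may therefore take $R_1=L_1=\{x_1,\dots,x_r\}$ in Step 2 above, and similarly $R_2=L_2$. Step 3 then gives an $\eps$-list of at most $6\sqrt k\,(1+34N)\le210\sqrt k\,N$ points.
\end{proof}

To express sharpness, let $K_{\rm conv}(k,N)$ be the largest possible size of a smallest $\eps$-list. Here we range over all $n$ and all solvable data with $k$ parameters that satisfy (A1), (A2) and $\rho/\eps=N$. Define $K_{\rm box}(k,N)$ in the same way, with $U=[-1,1]^k$.

\begin{theorem}[Optimality of the bounds]\label{sharp}
For all $k\ge1$ and $N\ge8$,
\begin{align*}
c\sqrt k\,N&\le K_{\rm conv}(k,N)\le C\sqrt k\,N,\\
c\min\{k^{1/4}N,N^2\}&\le K_{\rm box}(k,N)\le C\min\{k^{1/2}N,N^2\}.
\end{align*}
In particular, $K_{\rm box}(k,N)$ is of order $N^2$ for all $k\ge N^4$.
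\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{main} and \ref{conv}. For the lower bounds we always take $f(x)=\|x\|^2-1$ and $\alpha=\beta=3/4$. Unused parameters receive $h_i=0$.

\medskip\noindent
\textbf{Step 1: One parameter.} Let $n=1$, $g_u(x)=(1+u/8)x^2$ with $|u|\le1$, and $\rho=1/8$. These data are solvable. A point that serves some scenario has $x^2\ge1/2$, so the scenarios it serves form an interval of length at most $32\eps$. Hence
$$
K_{\rm conv}(k,N)\ge K_{\rm box}(k,N)\ge N/2 .
$$
This settles the case $k<32$. Assume from now on that $k\ge32$.

\medskip\noindent
\textbf{Step 2: A plank estimate.} Let $n$ be a positive multiple of $4$, and let $g_Q(x)=x^\top(I+Q)x$, where $Q\in\mathcal S^n$ has trace zero. Each such scenario has a solution in $S$, because $I+Q$ has an eigenvalue at least $1$. Put $\mathcal Q\doteq\{Q\in\mathcal S^n:\tr Q=0,~\|Q\|\le1\}$. We claim that if $\eps\le1/8$ and every $Q\in\mathcal Q$ is served by one of $x_1,\dots,x_K\in S$, then
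\begin{equation}\label{plank}
K>\frac n{512\,\eps}.
\end{equation}

Suppose not. The matrix $F=\sum_jx_jx_j^\top$ has trace at most $K$. Let $\Pi$ be the orthogonal projection onto the span of eigenvectors for its $n'=3n/4$ smallest eigenvalues, so that $\|\Pi F\Pi\|\le4K/n$. Put $y_j=\Pi x_j$ and $\mathcal J=\{j:\|y_j\|^2>1/4\}$. For $j\in\mathcal J$ define
$$
V_j\doteq y_jy_j^\top-\frac{\|y_j\|^2}{n'}\Pi,\qquad c_j\doteq\frac34-\frac14\|x_j\|^2-\|y_j\|^2 .
$$
Then $\tr V_j=0$ and $\|V_j\|_F^2=\|y_j\|^4(1-1/n')\ge1/24$.

We use Bang's choice of signs \cite{Bang} (see also \cite{Ball}). Among all matrices $E=24\eps\sum_{j\in\mathcal J}\sigma_jV_j$ with $\sigma_j=\pm1$, choose signs that maximize $\frac12\|E\|_F^2-24\eps\sum_j\sigma_jc_j$. Changing one sign cannot increase this quantity, which means that
\begin{equation}\label{bang}
\sigma_j\big(\langle E,V_j\rangle-c_j\big)\ge24\eps\|V_j\|_F^2\ge\eps,\qquad j\in\mathcal J .
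\end{equation}
Moreover $E=\Pi E\Pi$, $\tr E=0$ and
$$
\|E\|\le24\eps\Big(\frac{4K}n+\frac K{n'}\Big)=\frac{128\,\eps K}n\le\frac14 .
$$
Thus $Q=\Pi-\frac34I+E$ belongs to $\mathcal Q$, and
$$
g_Q(x_j)=\tfrac14\|x_j\|^2+\|y_j\|^2+y_j^\top Ey_j .
$$
For $j\notin\mathcal J$ this is at most $9/16<3/4-\eps$. For $j\in\mathcal J$ we have $g_Q(x_j)-\frac34=\langle E,V_j\rangle-c_j$, whose absolute value is at least $\eps$ by \eqref{bang}. So no $x_j$ serves $Q$. This contradiction proves \eqref{plank}.

\medskip\noindent
\textbf{Step 3: Convex sets.} Let $n$ be the largest multiple of $4$ with $2n^2\le k$. Take $\mathcal Q$ as the set of scenarios, with $\rho=1$ and $\eps=1/N$. Then \eqref{plank} gives $K_{\rm conv}(k,N)\ge nN/512\ge c\sqrt k\,N$.

\medskip\noindent
\textbf{Step 4: Boxes.} By Kashin's theorem \cite{Ka}, there is an absolute constant $C_0$ such that every Euclidean space of dimension $d$ contains vectors $Q_1,\dots,Q_{2d}$ for which $\sum_i|\langle Q_i,Y\rangle|$ lies between the norm of $Y$ and $C_0$ times that norm, for all $Y$. Apply this to the symmetric matrices of order $n$ and trace zero, with the Frobenius norm; here $2d\le2n^2$. The sum is the support function of
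$$
\mathcal Z\doteq\Big\{\sum_iu_iQ_i:~u\in[-1,1]^{2d}\Big\}.
$$
So $\mathcal Z$ contains the unit ball of this space and is contained in the ball of radius $C_0$. Hence $\sqrt n\,\mathcal Z\supseteq\mathcal Q$, and the interval data
$$
g_u(x)=\|x\|^2+\sqrt n\sum_iu_i\,x^\top Q_ix
$$
are solvable and satisfy (A2) with $\rho=C_0\sqrt n$.

If $N<16C_0$, the desired bound follows from Step 1. Otherwise let $n$ be the largest multiple of $4$ with $2n^2\le k$ and $64C_0^2n\le N^2$. Then $\eps=\rho/N\le1/8$, and \eqref{plank} gives
$$
K_{\rm box}(k,N)\ge\frac{\sqrt n\,N}{512\,C_0}\ge c\min\{k^{1/4}N,N^2\},
$$
as required.
\end{proof}

\section{Revisiting the rectangle and the hypotheses}\label{sec4}

The problem of \cite{FGP} is, after centring and rescaling the two intervals, the case $k=2$ in which $h_1$ is a quadratic form and $h_2$ is linear. By Theorem \ref{conv} and Step 1 in the proof of Theorem \ref{sharp}, the worst-case length of a list for that problem is of order $\rho/\eps$.

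A list can do better than a single robust point even when the lower bound is inactive. The next example shows this. It also answers the question left open at the end of \cite{FGP}: as quoted there, Theorem 5.1 of \cite{JL} is false.

\begin{example}\label{JLex}
Consider
\begin{equation*}
\begin{split}
\min&~-x_1^2\\
\text{s.t.}&~x_1^2+\mu x_2^2+\delta x_1\le2,\quad\forall~\mu,\delta\in[-1,1].
\end{split}
\end{equation*}
The robust constraint is $x_1^2+x_2^2+|x_1|\le2$. So the origin is a Slater point, and $\overline x=(1,0)$ is optimal, with value $-1$. The hypothesis of \cite{JL} is the convexity of the joint range on $\R^3$ of
\begin{gather*}
q_0=t^2-x_1^2,\qquad q_1=x_1^2-x_2^2-tx_1-2t^2,\\
q_2=x_1^2+x_2^2+tx_1-2t^2 .
\end{gather*}
Three quadratic forms in at least three variables have a convex joint range if some linear combination of them is positive definite \cite[Theorem 2.1]{Po}. This is the case here, since
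$$
-6q_0-3q_1-q_2=2(x_1^2+tx_1+t^2+x_2^2).
$$
The conclusion of \cite{JL} is that, for one scenario and one nonnegative multiplier, the Lagrangian is convex and satisfies stationarity and complementarity at $\overline x$. Then $\overline x$ would be a global minimizer in that scenario. But in every scenario one of the two points $(\pm\sqrt2,0)$ is feasible, and both have value $-2$.
\end{example}

Theorem \ref{sharp} shows that the box cannot be replaced by an arbitrary convex set in Theorem \ref{main}. The assumption that $f$ is quadratic cannot be dropped either.

\begin{example}\label{quartic}
Let $n=k$ be even, $U=[-1,1]^k$ and $[\alpha,\beta]=[1,3]$. Let $\overline u$ be the mean of the coordinates of $u$, and put
$$
f(x)=\sum_ix_i^2(x_i-1)^2+\Big(\sum_ix_i-1\Big)^2-\delta,\qquad g_u(x)=\sum_i(1+u_i-\overline u)x_i^2 .
$$
For small $\delta>0$, the set $S$ contains the coordinate unit vectors and lies in an arbitrarily small neighbourhood of them. So (A2) holds with $\rho=3$. Each scenario is solved by the unit vector corresponding to a largest $u_i$. Any $k/2$ points of $S$ lie near unit vectors with indices in some set $\mathcal I$ of size $k/2$. Take $u_i=-1$ on $\mathcal I$ and $u_i=1$ elsewhere. Then $g_u<1/2$ at all these points if $\delta$ is small enough. Hence every $\frac12$-list has more than $k/2$ points, although $\rho/\eps=6$.
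\end{example}

Theorem \ref{sharp} determines the order of $K_{\rm box}(k,N)$ for bounded $k$ and for $k\ge N^4$. In between, the two bounds differ by a factor of at most $Ck^{1/4}$, and we have not determined the exact order there.

\end{document}
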